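# Minimax Rates for the Hurst Parameters of the Multidimensional Integral Fractional Ornstein–Uhlenbeck Process with Unknown Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

The multidimensional integral fractional Ornstein–Uhlenbeck (mifOU) process attaches a Hurst parameter to each of $p$ fixed axes and allows the components to be correlated. We determine how accurately these parameters can be estimated when the axes are unknown and possibly oblique. We assume that $n$ positions are observed without error at times with comparable, bounded gaps. We also assume bounded damping, Hurst parameters away from 0 and 1, and correlations away from the boundary of the admissible region. For every $p\ge2$, the minimax rate is $n^{-1/(2p)}$, whereas $n^{-1/2}$ is attainable if the axes are known or the components are independent. If distinct Hurst parameters differ by at least a small number $\eta$, the minimax rate is $n^{-1/2}\max(\eta,n^{-1/(2p)})^{1-p}$. A single least-squares estimator attains this rate for every $\eta$. The results cover grid refinement and increasing horizons, and they also hold for well-balanced multivariate fractional Brownian motion with unknown mixing. The main tool is a sharp stability inequality for the Hurst matrix.

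## 1. Introduction

Telemetry positions are recorded in coordinates chosen by the observer. The directions along which an animal moves more or less persistently may instead be set by a migration route, the wind or the terrain. A model with direction-specific memory must either assume these directions or estimate them.

The correlated velocity model of Johnson et al. (2008) obtains position by integrating an Ornstein–Uhlenbeck velocity. Ramírez-González et al. (2026) introduced the mifOU process, in which the velocities of Longitude, Latitude and Altitude are driven by correlated fractional Brownian motions with separate Hurst parameters. They characterized the admissible correlations and studied estimation by simulation. Their model is not closed under a change of coordinates, since a combination of components with different Hurst parameters has no single Hurst parameter.

The corresponding coordinate-free driver is an operator fractional Brownian motion (Didier and Pipiras, 2011). Abry and Didier (2018a,b) proved consistency and asymptotic normality for wavelet estimators of its Hurst parameters, and also estimated orthogonal axes. Frecon et al. (2016) fitted the complete bivariate model, and Abry et al. (2019) treated mixtures of independent components. Balcerek et al. (2026) studied unknown orientations in particle tracks with a common Hurst parameter. The asymptotic results in this literature concern a fixed parameter value. To our knowledge, the best uniform accuracy has not been determined, even for $p=2$.

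In this article, we determine it in every dimension, under the conditions in Section 2.1. The minimax rate is $n^{-1/(2p)}$, which is $n^{-1/4}$ in the plane and $n^{-1/6}$ in space. The loss comes from the combination of unknown axes and correlation. It occurs for arbitrarily weak correlations and arbitrarily close to the classical value $H=1/2$. Some other quantities remain easy to learn. Inequality of the Hurst parameters is detectable at scale $n^{-1/2}$, and under grid refinement the span of the roughest axes is estimated faster than $n^{-1/2}$.

A similar gap between pointwise and uniform rates occurs in finite mixtures (Heinrich and Kahn, 2018). Here it is governed by how closely two matrix curves $e^{x\mathbf H}\Sigma e^{x\mathbf H^\top}$ can touch. We bound their order of contact with a decreasing chain of Lie algebras, an idea that goes back to Singer (1960). The main work is to make the bound sharp and uniform over degenerating matrices.

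Section 2 defines the model and states the results. Section 3 discusses their bearing on the bat trajectories analyzed by Ramírez-González et al. (2026), and Section 4 concludes. Appendix A proves the stability inequality, Appendix B the upper bounds, and Appendix C the lower bounds.

## 2. The mifOU process with unknown axes

### 2.1 Model definition and covariance construction

Let $W=(W_1,\dots,W_p)^\top$ be a well-balanced multivariate fractional Brownian motion with Hurst parameters $H_1\le\dots\le H_p$. We normalize it so that, for compactly supported $f,g$ of bounded variation,
$$
\operatorname{cov}\Big(\int f\,dW_j,\int g\,dW_k\Big)=\frac{R_{jk}}{2\pi}\int\hat f(\omega)\overline{\hat g(\omega)}\,|\omega|^{1-H_j-H_k}\,d\omega ,
$$
where $R$ is a correlation matrix. It is the matrix $Q$ of Ramírez-González et al. (2026) rescaled to unit diagonal, so their admissible region is $R\succ0$. With zero initial position and velocity, the integrated components are
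$$
Y_j(t)=\int_0^t\frac{1-e^{-\beta_j(t-u)}}{\beta_j}\,dW_j(u).\tag{1}
$$

**Definition 1.** The mifOU process with unknown axes is $X=PY$, where $P$ is an invertible real matrix. Its axes are the columns of $P$, and its Hurst matrix is $\mathbf H=P\operatorname{diag}(H_j)P^{-1}$.

Up to the ordering of the components, the original model is the case of diagonal $P$.

Fix $\kappa\in(0,1/2)$. Let $\Theta$ consist of all $\theta=(P,R,H,\beta)$ with
$$
P\text{ invertible},\qquad R\succeq\kappa I,\qquad \kappa\le H_j\le1-\kappa,\qquad 0<\beta_j\le1/\kappa .
$$
For $\eta\in[0,1]$, let $\Theta(\eta)$ be the subset on which any two Hurst parameters are either equal or at least $\eta$ apart. Thus $\Theta(0)=\Theta$. Let $\Theta_L$ be the compact set obtained from $\Theta$ by requiring $\|P\|,\|P^{-1}\|\le L$ and allowing $\beta_j=0$.

We observe $X$ at deterministic times $0=t_0<\dots<t_n$ with
$$
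\kappa\Delta\le t_k-t_{k-1}\le\Delta,\qquad 0<\Delta\le1.\tag{2}
$$
The step $\Delta$ may depend on $n$ in any way. By self-similarity, measuring time in units of $\Delta$ replaces $\beta$ by $\Delta\beta$ and $P$ by
$$
P_\Delta=P\operatorname{diag}(\Delta^{1+H_j}).\tag{3}
$$

We also consider the *fractional Brownian case* $X=PW$. There $\beta$ is absent, and the exponent in (3) is $H_j$.

Throughout, $\|\cdot\|$ is the Frobenius norm, $\operatorname{sym}E=(E+E^\top)/2$, and $\operatorname{ad}_KE=[K,E]=KE-EK$. Constants implicit in $\lesssim$ never depend on $n$, $\Delta$, $\eta$ or the observation times.

### 2.2 Covariance and identifiability properties

Put $\Sigma=PRP^\top$ and define the *scale curve*
$$
F(x)=e^{x\mathbf H}\Sigma e^{x\mathbf H^\top}=P\big(R_{jk}e^{x(H_j+H_k)}\big)_{j,k}P^\top .
$$
The generalized spectral density of $PW$ is $|\omega|^{-1}F(-\log|\omega|)$. We shall see that the data determine $F$ near the sampling scale to accuracy $n^{-1/2}$. The question is how much this reveals about $\mathbf H$.

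For example, take $\Sigma=I$ and compare
$$
hI+\zeta\begin{pmatrix}1&0\\0&-1\end{pmatrix}\qquad\text{with}\qquad hI+\zeta\begin{pmatrix}1&3/5\\-3/5&-1\end{pmatrix}.
$$
The Hurst parameters are $h\pm\zeta$ and $h\pm4\zeta/5$, but the scale curves differ only by $O(\zeta^2)$. The next proposition limits such cancellation in every dimension.

**Proposition 1.** *Let $p\ge2$. For all real $p\times p$ matrices $K,E$ with $\|K\|\le L$,*
$$
\|\operatorname{sym}\operatorname{ad}_K^pE\|\le C_{p,L}\max_{0\le j\le p-1}\|\operatorname{sym}\operatorname{ad}_K^jE\| .
$$

The Cayley–Hamilton theorem would need about $p^2$ terms on the right. The reduction to $p$ terms gives the exponent in the following result.

**Theorem 2.** *Let $p\ge2$, and let $\theta,\theta_*\in\Theta_L$ have scale curves $F,F_*$. Put*
$$
\varepsilon=\max_{0\le j\le p}\|F^{(j)}(0)-F_*^{(j)}(0)\| .
$$
*Suppose that distinct Hurst parameters of $\theta$ differ by at least $\eta\in[0,1]$. Then*
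$$
\|\mathbf H-\mathbf H_*\|+\max_j|H_j-H_{*j}|\le C_{p,\kappa,L}\min\big(\varepsilon^{1/p},\ \varepsilon\eta^{1-p}\big),
$$
*where the second term in the minimum is omitted if $\eta=0$.*

### 2.3 Estimation and minimax rates

The estimator uses quadratic variations of divided differences, as Loh (2015) did for irregular univariate data. Measure time in units of $\Delta$ and let $M=2p+2$. Let $a_i$ be the $M$th divided difference on $t_i,\dots,t_{i+M}$, and let $\hat a_i(\omega)$ be its value on $t\mapsto e^{\mathrm i\omega t}$. Define
$$
s_\theta(\omega)=P\left(\frac{R_{jk}|\omega|^{-1-H_j-H_k}}{(\beta_j+\mathrm i\omega)(\beta_k-\mathrm i\omega)}\right)_{j,k}P^\top,
\qquad
G_{ij}(\theta)=\frac1{2\pi}\int\hat a_i\,\overline{\hat a_j}\,\operatorname{Re}s_\theta\,d\omega .
$$
In the fractional Brownian case, omit the denominators. When the velocity is stationary, $G_{ij}(\theta)$ is the symmetric part of $\operatorname{cov}(a_iX,a_jX)$.

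Divide the times into disjoint blocks of $m$ consecutive points, discarding any remainder. Let $\mathcal I$ be the set of pairs $(i,j)$ for which $a_i$ and $a_j$ are supported in the same block. The constants $m$ and $L$ depend only on $p,\kappa$ and are chosen in Appendix B.

**Algorithm 1.**

1. Let $\hat S$ be the average of $(a_iX)(a_iX)^\top$ over $(i,i)\in\mathcal I$. If it is singular, return any value.
2. Put $Z_{ij}=\operatorname{sym}\{\hat S^{-1/2}(a_iX)(a_jX)^\top\hat S^{-1/2}\}$.
3. Let $\hat\theta=(\hat P,\hat R,\hat H,\hat\beta)$ be a measurable minimizer of $\sum_{\mathcal I}\|Z_{ij}-G_{ij}(\theta)\|^2$ over $\Theta_L$.
4. Return the Hurst parameters $\hat H$ and the axes $\hat S^{1/2}\hat P$.

**Theorem 3.** *Fix $p\ge2$ and $\kappa$, and put*
$$
r_n(\eta)=n^{-1/2}\max\big(\eta,\ n^{-1/(2p)}\big)^{1-p}.
$$
*There are $c,C,\eta_0,n_0>0$ such that, for all $n\ge n_0$, all times satisfying (2), and all $0\le\eta\le\eta_0$,*
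$$
c\,r_n(\eta)\le\inf_{\tilde H}\ \sup_{\theta\in\Theta(\eta)}\mathbb E_\theta\max_j|\tilde H_j-H_j|\le C\,r_n(\eta),
$$
*where the infimum is over all estimators. In particular, the minimax risk over $\Theta$ is of order $n^{-1/(2p)}$. Moreover:*

*(a) Algorithm 1 satisfies the upper bound for every $\eta\in[0,1]$.*

*(b) Fix $h\in(\kappa,1-\kappa)$ and $r_0>0$. With constants depending also on $h,r_0$, the lower bound holds on the subset where all $\beta_j$ equal a known value, $|R_{jk}|\le r_0$ for $j\ne k$, and $|H_j-h|\le C\max(\eta,n^{-1/(2p)})$.*

*(c) All these statements also hold in the fractional Brownian case.*

Every parameter belongs to $\Theta(\eta)$ for some $\eta>0$. Algorithm 1 is therefore $\sqrt n$-consistent at every fixed parameter, including those with ties. No estimator is uniformly so.

### 2.4 Quantities that can be learned at faster rates

The following results assume (2) and $\theta\in\Theta$.

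**Proposition 4.**

*(a) If the directions of the axes are known, or if it is known that $R=I$, the Hurst parameters can be estimated with uniform risk $O(n^{-1/2})$.*

*(b) Let $p\ge2$ and $0<\zeta_n\to0$. The hypothesis $H_1=H_p$ can be tested against $H_p-H_1\ge\zeta_n$ with uniformly vanishing errors if and only if $\sqrt n\,\zeta_n\to\infty$.*

**Proposition 5.** *Fix $H$ and $k$ with $\delta=H_{k+1}-H_k>0$, and suppose that $\|P\|,\|P^{-1}\|\le2p$. Let $\Pi$ be the orthogonal projector onto the span of the first $k$ axes, and let $\hat\Pi$ be its estimate from Algorithm 1. Then, uniformly,*
$$
\|\hat\Pi-\Pi\|=O_P(n^{-1/2}\Delta^{\delta}).
$$
*Every estimator has error at least $cn^{-1/2}\Delta^\delta$ with worst-case probability at least $1/4$. On a fixed horizon, the optimal rate is thus $n^{-1/2-\delta}$.*

## 3. Implications for bat migration trajectories

We do not refit the data. The constants above are not explicit, so the following remarks are qualitative.

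The three-dimensional records of Ramírez-González et al. (2026) contain 62, 241 and 165 locations. For these sizes, $n^{-1/2}$ lies between 0.06 and 0.13, while $n^{-1/6}$ lies between 0.40 and 0.51. At the rate $n^{-1/2}$, halving the error requires four times as many locations. With unknown axes, the corresponding factors are 16 in the plane and 64 in space.

The least favorable models have nearly equal Hurst parameters. This is a relevant case: the fitted horizontal values for Bat 4 are 0.875 and 0.884. For the same bat, the fitted horizontal correlation is 0.414, 0.496 and 0.579 at resolutions of two, one and one-half minutes. The correlation matrix of $F(x)$ is constant when $P$ is diagonal, but can vary with scale otherwise. Misaligned axes are one possible explanation of this trend, as are sampling error and the averaging used in preprocessing.

## 4. Conclusions

Under the conditions of Section 2.1, estimating the axes of a correlated fractional movement model changes the uniform rate for its Hurst parameters from $n^{-1/2}$ to $n^{-1/(2p)}$. Fixing the geographic axes is therefore a substantive assumption.

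The lower bounds apply to every method, including maximum likelihood. The upper bounds are proved for least squares, and we do not claim them for the likelihood estimator. Measurement error, unbounded gap ratios and nearly singular correlation matrices are not covered.

## Appendix A. Proofs of the identifiability results

**Proof of Proposition 1.**

*Step 1: reduction to skew matrices.* Write $K=S+A$ with $S$ symmetric and $A$ skew, and put $\partial=\operatorname{ad}_A$. Let $u_i$ and $y_i$ be the symmetric and skew parts of $\operatorname{ad}_K^iE$. Then
$$
u_{i+1}=[S,y_i]+[A,u_i],\qquad y_{i+1}=[A,y_i]+[S,u_i].
$$
Hence $u_{i+1}=[S,\partial^iy_0]+O(\max_{l\le i}\|u_l\|)$. Define seminorms by
$$
N_j(Y)^2=\sum_{i=0}^j\|[S,\partial^iY]\|^2,\qquad N_{-1}=0 .
$$
It suffices to prove, uniformly in $S$ and $A$, that
$$
N_{p-1}(Y)\lesssim N_{p-2}(Y)\qquad\text{for }Y\in\mathfrak{so}(p).\tag{A.1}
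$$

We have $N_j(I)=0$, $N_j(Y^\top)=N_j(Y)$, and
$$
N_j(YZ)\lesssim N_j(Y)\|Z\|+\|Y\|N_j(Z),\qquad N_{j+1}(Y)^2=N_0(Y)^2+N_j(\partial Y)^2.\tag{A.2}
$$
The first relation is the Leibniz rule, and it holds for complex matrices too. With the Cayley–Hamilton theorem, it gives $N_j(Y^{-1})\lesssim N_j(Y)$ when $Y$ and $Y^{-1}$ are bounded.

*Step 2: limit algebras.* Suppose that (A.1) fails. Then there are $S_\nu,A_\nu$ and skew $Y_\nu$ of norm one with $N_{p-1}(Y_\nu)>\nu N_{p-2}(Y_\nu)$, where the seminorms are formed from $S_\nu,A_\nu$. Fix a free ultrafilter. All limits and $O(\cdot)$ bounds in this proof are taken along it.

For a positive sequence $\tau=(\tau_\nu)$, let
$$
\mathcal B_j(\tau)=\{\lim Z_\nu:\ Z_\nu\text{ real and bounded},\ N_j(Z_\nu)=O(\tau_\nu)\}.
$$
By (A.2), this is a unital subalgebra of $M_p(\mathbb R)$ closed under transposition. It decreases with $j$ and increases with $\tau$, and $\mathcal B_{-1}(\tau)=M_p(\mathbb R)$. Let $\mathfrak g_j(\tau)$ be the Lie algebra of its skew elements, and put $\mathfrak s_j(\tau)=[\mathfrak g_j(\tau),\mathfrak g_j(\tau)]$.

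We use the following observation. Put $q_j^2=N_j^2+\tau_\nu^2\|\cdot\|^2$.

> **(∗)** Suppose that $\sup q_{j+1}/q_j\to\infty$ on subspaces $U_\nu\subset\mathfrak{so}(p)$. Then there are $\tau'\ge\tau$ and unit vectors $Z_\nu\in U_\nu$ with $N_j(Z_\nu)\le\tau'_\nu$, such that no sequence $Z'_\nu\in U_\nu$ with the same limit satisfies $N_{j+1}(Z'_\nu)=O(\tau'_\nu)$.

To prove this, take an orthonormal basis $(e_i)$ of $U_\nu$ that diagonalizes $q_j^2$. Suppose that each choice $Z_\nu=e_i$, $\tau'_\nu=q_j(e_i)$ fails. Then there are $e_i'=e_i+o(1)$ in $U_\nu$ with $q_{j+1}(e'_i)=O(q_j(e_i))$. Hadamard's inequality gives $\det q_{j+1}^2=O(\det q_j^2)$. The eigenvalues of $q_{j+1}^2$ relative to $q_j^2$ are all at least one, so they are bounded. This contradicts the hypothesis.

Apply (∗) with $j=p-2$, $U_\nu=\mathfrak{so}(p)$ and $\tau_\nu=N_{p-1}(Y_\nu)/\nu$. We obtain a sequence $\tau^{(p-2)}$ with
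$$
\mathfrak g_{p-1}(\tau^{(p-2)})\ne\mathfrak g_{p-2}(\tau^{(p-2)}).\tag{A.3}
$$

*Step 3: descent.* We claim that, for $j\ge0$,
$$
\mathfrak g_{j+1}(\tau)\ne\mathfrak g_j(\tau)\quad\Longrightarrow\quad\mathfrak s_{j-1}(\tau')\not\subset\mathfrak g_j(\tau')\ \text{ for some }\tau'\ge\tau.\tag{A.4}
$$

Take $Y\in\mathfrak g_j(\tau)\setminus\mathfrak g_{j+1}(\tau)$. Its spectral decomposition expresses it as a real combination of matrices $J=\phi(Y)$, where $\phi$ equals $\pm\mathrm i$ near one pair of eigenvalues $\pm\mathrm i\lambda\ne0$ and vanishes near the others. One such $J$ lies outside $\mathfrak g_{j+1}(\tau)$.

Apply $\phi$ to a skew sequence representing $Y$. Cauchy's formula and the bound for inverses give real skew matrices $J_\nu\to J$ with
$$
J_\nu^3=-J_\nu,\qquad N_j(J_\nu)=O(\tau_\nu).
$$
Since $J\notin\mathfrak g_{j+1}(\tau)$, we have $N_{j+1}(J_\nu)/\tau_\nu\to\infty$. By (A.2),
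$$
N_j(\partial J_\nu)/\tau_\nu\to\infty,\qquad N_{j-1}(\partial J_\nu)=O(\tau_\nu).
$$
The matrices $\partial J_\nu$ are bounded and belong to $U_\nu=[J_\nu,\mathfrak{so}(p)]$. Thus (∗) applies at level $j-1$. It gives $\tau'\ge\tau$ and $Z_\nu\in U_\nu$ with limit $Z\in\mathfrak g_{j-1}(\tau')$.

The skew-adjoint operator $\operatorname{ad}_{J_\nu}$ has eigenvalues in $\{0,\pm\mathrm i,\pm2\mathrm i\}$. The orthogonal projection onto $U_\nu$ is therefore $\pi(\operatorname{ad}_{J_\nu})$, where
$$
\pi(z)=1-\tfrac14(z^2+1)(z^2+4).
$$
Since $\pi(0)=0$ and $J\in\mathfrak g_{j-1}(\tau')$, we get $Z=\pi(\operatorname{ad}_J)Z\in\mathfrak s_{j-1}(\tau')$.

Suppose that $Z\in\mathfrak g_j(\tau')$, with skew representatives $Z'_\nu$. Then $\pi(\operatorname{ad}_{J_\nu})Z'_\nu$ lies in $U_\nu$, converges to $Z$, and has $N_j$-seminorm $O(\tau'_\nu)$ by (A.2). This is excluded by (∗), so (A.4) holds.

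Starting from (A.3) and iterating (A.4), we obtain $\tau^{(p-2)}\le\dots\le\tau^{(-1)}$. The algebras $\mathcal A_j=\mathcal B_j(\tau^{(j)})$ form a chain
$$
M_p(\mathbb R)=\mathcal A_{-1}\supset\mathcal A_0\supset\dots\supset\mathcal A_{p-2}.\tag{A.5}
$$
Write $\mathfrak s(\mathcal A)$ for the derived algebra of the skew part of $\mathcal A$. It decreases strictly at each of the $p-1$ steps of (A.5).

*Step 4: no such chain exists.* A transposition-closed algebra $\mathcal A$ is a direct sum of matrix algebras over $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, with their usual involutions. Let $n_a$ be the dimensions of its simple complex modules, and put $\sigma(\mathcal A)=\sum_a(n_a-1)$.

For a unital inclusion $\mathcal A\subset\mathcal A'$, let $m_{ba}$ be the multiplicity of the $\mathcal A$-module $a$ in the simple $\mathcal A'$-module $b$. Since $n_b=\sum_am_{ba}n_a$,
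$$
\sigma(\mathcal A')-\sigma(\mathcal A)=\sum_b\Big(\sum_am_{ba}-1\Big)+\sum_a(n_a-1)\Big(\sum_bm_{ba}-1\Big).\tag{A.6}
$$
All terms are nonnegative. If they all vanish, the noncommutative summands of the two algebras correspond isomorphically, and so $\mathfrak s(\mathcal A)=\mathfrak s(\mathcal A')$.

Hence $\sigma$ decreases at every step of (A.5). It starts at $p-1$, so it decreases by exactly one each time. In particular, $\sigma(\mathcal A_{p-3})=1$, and the only noncommutative summand of $\mathcal A_{p-3}$ is $M_2(\mathbb R)$ or $\mathbb H$. Since $\mathfrak s(\mathcal A_{p-3})\ne0$, it is $\mathbb H$.

As $M_p(\mathbb R)$ is not quaternionic, there is a step $\mathcal A\subset\mathcal A'$ at which $\mathcal A$ has a module $a$ of quaternionic type and $\mathcal A'$ has none. The module $a$ has even multiplicity in each $b$ of real type, and equal multiplicities in each conjugate pair of complex type. Thus $\sum_bm_{ba}$ is even, and $n_a\ge2$.

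Because (A.6) equals one, we must have $n_a=2$ and $\sum_bm_{ba}=2$, with all other terms zero. On the noncommutative summands, the step is therefore $\mathbb H\subset M_2(\mathbb C)$ together with isomorphisms. But $\mathbb H$ and $M_2(\mathbb C)$ both have $\mathfrak s\cong\mathfrak{su}(2)$. So $\mathfrak s$ does not decrease at this step, a contradiction. ∎

We shall twice use an elementary interpolation fact. Consider a bounded number of bounded real nodes, split into two groups at distance at least $c$. The polynomial interpolating 1 on one group and 0 on the other has bounded coefficients, by Hermite's contour formula.

**Lemma A.1.** *Let $K$ be a $p\times p$ matrix of bounded norm, with real eigenvalues $\lambda_a$ and a real eigenbasis of bounded condition number. Suppose that $\|\operatorname{sym}\operatorname{ad}_K^jE\|\le\varepsilon$ for $0\le j\le p-1$. Then the entries of $E$ in that basis satisfy*
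$$
|E_{ab}|\lesssim\varepsilon|\lambda_a-\lambda_b|^{1-p}\qquad\text{whenever }\lambda_a\ne\lambda_b .
$$

**Proof.** We use induction on $p$, the case $p=1$ being empty. Let $d>0$ be the diameter of the spectrum. Replacing $K$ by $(K-\lambda_{\min}I)/d$ and $\varepsilon$ by $C\varepsilon d^{1-p}$, we may assume that $d=1$. The new matrix is bounded because its eigenbasis is well conditioned. Iterating Proposition 1 gives $\|\operatorname{sym}\operatorname{ad}_K^jE\|\lesssim\varepsilon$ for all $j\le p^2$.

Choose $u\in(0,1/p)$ at distance at least $c_p$ from all the differences $\lambda_a-\lambda_b$. Let $E_+$ retain the entries of $E$ with $\lambda_a-\lambda_b>u$. Then $E_+=\phi(\operatorname{ad}_K)E$ for a polynomial $\phi$ of degree less than $p^2$ with bounded coefficients. Hence $\|\operatorname{sym}E_+\|\lesssim\varepsilon$.

The matrix $E_+$ is nilpotent, so $\operatorname{tr}E_+^2=0$. Its symmetric and skew parts therefore have equal norms, and $\|E_+\|\lesssim\varepsilon$. The same argument applies to the entries with $\lambda_a-\lambda_b<-u$.

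Split the spectrum in two at a gap of length at least $1/(p-1)>u$. The entries linking the two groups are $O(\varepsilon)$, as required. The block-diagonal part $E_0$ of $E$ then satisfies the hypothesis with $C\varepsilon$ in place of $\varepsilon$. So do the restrictions of $K$ and $E_0$ to either invariant subspace, because the symmetric part of a restriction is the compression of the symmetric part. For a subspace of dimension $q<p$, induction gives
$$
|E_{ab}|\lesssim\varepsilon|\lambda_a-\lambda_b|^{1-q}\le\varepsilon|\lambda_a-\lambda_b|^{1-p}.\qquad∎
$$

**Proof of Theorem 2.** After a bounded change of basis, $\Sigma=I$. Put $E=\mathbf H-\mathbf H_*$. Subtract the equations $F'=\mathbf HF+F\mathbf H^\top$ and $F_*'=\mathbf H_*F_*+F_*\mathbf H_*^\top$. This shows that the derivatives of $EF+FE^\top$ at zero are $O(\varepsilon)$ up to order $p-1$. Since
$$
e^{-x\mathbf H}\{EF(x)+F(x)E^\top\}e^{-x\mathbf H^\top}=2\operatorname{sym}(e^{-x\mathbf H}Ee^{x\mathbf H}),
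$$
Lemma A.1 applies with $K=\mathbf H$.

Fix $\gamma\in(0,1]$ and group the eigenvalues of $\mathbf H$ by cutting at every gap of length at least $\gamma$. Let $w\le p\gamma$ be the largest diameter of a group. Let $\mathbf H_0$ be obtained from $\mathbf H$ by replacing each group by its smallest member.

The entries of $E$ linking different groups are $O(\varepsilon\gamma^{1-p})$, and $\operatorname{sym}E=O(\varepsilon)$. Hence $E=E_1+O(\varepsilon\gamma^{1-p})$, where $E_1$ preserves the invariant subspace of each group and is skew on it. Thus
$$
\mathbf H_*=\mathbf H_0-E_1+O(w+\varepsilon\gamma^{1-p}).
$$
The matrix $\mathbf H_0-E_1$ has a well-conditioned complex eigenbasis. It also has an eigenvalue with imaginary part at least $c\|E_1\|$.

We use the matching form of the Bauer–Fike theorem (Stewart and Sun, 1990, Chapter IV). If a matrix has an eigenbasis of condition number $k$, its eigenvalues can be matched with those of a perturbed matrix within $(2p-1)k$ times the norm of the perturbation. Since $\mathbf H_*$ has real spectrum, this bounds $\|E_1\|$ and gives
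$$
\|E\|\lesssim w+\varepsilon\gamma^{1-p}.
$$
Taking $\gamma=\varepsilon^{1/p}$ gives the first bound. Here we let $\gamma\to0$ if $\varepsilon=0$, and the bound is trivial if $\varepsilon>1$. Taking $\gamma=\eta$, for which $w=0$, gives the second. The matching theorem applied to $\mathbf H$ then bounds the differences of the ordered eigenvalues. ∎

## Appendix B. Proofs of the upper bounds

Time is measured in units of $\Delta$, so the gaps lie in $[\kappa,1]$. We have $|\hat a_i(\omega)|\lesssim\min(1,|\omega|^M)$. Also $a_if=\int B_if^{(M)}$, where $B_i$ is a bounded nonnegative B-spline supported on $[t_i,t_{i+M}]$.

An *exponential polynomial* will mean a solution of $\prod_{i\le r}(d/dy-\alpha_i)u=0$ with real $\alpha_i$. Fix $r$ and a compact interval $[\alpha_-,\alpha_+]$ containing the exponents. The supremum norm on a fixed interval is then uniformly equivalent to the norm of the initial data. The functions of norm one therefore form a compact family. Expanding in divided differences of $\alpha\mapsto e^{\alpha y}$ shows that they satisfy
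$$
|u(y)|\lesssim(1+|y|)^{r-1}\max(e^{\alpha_-y},e^{\alpha_+y}).
$$
A nonzero exponential polynomial has finitely many real zeros.

For $\theta,\theta_*\in\Theta_L$, put
$$
D(\omega)=\prod_j(\omega^2+\beta_j^2)(\omega^2+\beta_{*j}^2),\qquad
\Psi(\omega)=|\omega|D(\omega)\operatorname{Re}(s_\theta-s_{\theta_*})(\omega),
$$
and let $d(\theta,\theta_*)=\sup_{1\le\omega\le2}\|\Psi(\omega)\|$. Because
$$
\operatorname{Re}\frac1{(\beta_j+\mathrm i\omega)(\beta_k-\mathrm i\omega)}=\frac{\omega^2+\beta_j\beta_k}{(\omega^2+\beta_j^2)(\omega^2+\beta_k^2)},
$$
we can write
$$
\Psi(\omega)=\sum_{l=0}^{2p-1}\omega^{2l}\Psi_l(-\log|\omega|),\qquad\Psi_{2p-1}=F-F_* .
$$
The entries of each $\Psi_l$ are exponential polynomials of bounded order, with exponents in $[2\kappa,2-2\kappa]$. In the fractional Brownian case, take $D=1$, so that only the term $F-F_*$ is present.

In the variable $\log|\omega|$, the exponents belonging to different $l$ are at least $4\kappa$ apart. An interpolation polynomial in the derivative therefore isolates the top term with a bounded constant. This gives
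$$
\max_{j\le p}\|F^{(j)}(0)-F_*^{(j)}(0)\|\lesssim d(\theta,\theta_*).\tag{B.1}
$$
The growth bound gives
$$
\|\operatorname{Re}(s_\theta-s_{\theta_*})(\omega)\|\lesssim d(\theta,\theta_*)\,w(\omega),\qquad
w(\omega)=\begin{cases}|\omega|^{-4p-3},&|\omega|\le1,\\ |\omega|^{-1-\kappa},&|\omega|>1.\end{cases}\tag{B.2}
$$
The function $w(\omega)\min(1,\omega^{2M})$ is integrable.

**Lemma B.1.** *There are $m$ and $c>0$, depending only on $p,\kappa$, such that every block of $m$ consecutive times satisfies*
$$
\sum_{i,j}\|G_{ij}(\theta)-G_{ij}(\theta_*)\|^2\ge c\,d(\theta,\theta_*)^2 .
$$
*The sum is over the divided differences supported in the block.*

**Proof.** Suppose not, and take counterexamples with $m\to\infty$ and $c\to0$. Center the blocks, select an entry of $\Psi$ of maximal norm, and normalize it. Pass to a subsequence using compactness, and apply dominated convergence with (B.2). We obtain a two-sided infinite design with gaps in $[\kappa,1]$ and a function
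$$
\psi(\omega)=\frac{u(\log|\omega|)}{|\omega|D(\omega)},\qquad|\psi|\lesssim w .
$$
Here $u$ is a nonzero exponential polynomial, and $\int\hat a_i\overline{\hat a_j}\psi=0$ for all $i,j$.

Define the continuous even function
$$
V(t)=\int\Big\{\cos\omega t-\mathbf 1_{|\omega|\le1}\sum_{l<M}\frac{(-1)^l(\omega t)^{2l}}{(2l)!}\Big\}\psi(\omega)\,d\omega .
$$
Applying $a_i$ in $s$ and $a_j$ in $t$ to $V(t-s)$ gives zero for all $i,j$.

As a distribution, $V^{(2M)}$ is the Fourier transform of $\pm\omega^{2M}\psi$. Hence $D(\mathrm i\,d/dt)V^{(2M)}$ is the Fourier transform of a finite sum of terms $|\omega|^\alpha\log^l|\omega|$ with $\alpha>0$. On $t>0$, it is an exponential polynomial in $\log t$. In particular, $V$ is smooth there.

Fix $i$ and let $j\to\infty$. Since $\iint B_i(s)B_j(t)V^{(2M)}(t-s)\,ds\,dt=0$, the function $V^{(2M)}$ has arbitrarily large zeros. Up to sign, $D(\mathrm i\,d/dt)$ is a product of factors $d/dt\pm b$ with $b$ real. By Rolle's theorem, $D(\mathrm i\,d/dt)V^{(2M)}$ also has arbitrarily large zeros, so it vanishes on $t>0$. Then $V^{(2M)}$ is an exponential polynomial in $t$ with infinitely many zeros, and it also vanishes on $t>0$.

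Thus $V(t)$ is the sum of an even polynomial and $q(|t|)$, where $q$ is an odd polynomial. Both degrees are below $2M$, so the even polynomial is annihilated by each pair $a_i,a_j$.

Let $f_i(t)$ be the result of applying $a_i$ to $s\mapsto q(|t-s|)$. All its $M$th divided differences vanish, so $f_i$ agrees with one polynomial on the whole design. On the other hand, $f_i$ equals some polynomial for large positive $t$, and the negative of that polynomial for large negative $t$. Hence $f_i=0$ on the design.

It follows that $s\mapsto q(|t_0-s|)$ is annihilated by every $a_i$. The same argument gives $q=0$. Therefore $V^{(2M)}=0$ as a distribution on $\mathbb R$, and $\psi=0$. This is a contradiction. ∎

**Proof of the upper bound in Theorem 3.** Put $Z^0_{ij}=\operatorname{sym}\{(a_iY)(a_jY)^\top\}$, and let $G^0_{ij}$ be $G_{ij}$ at the true parameter with $P$ replaced by $I$. In the fractional Brownian case, read $W$ for $Y$. We first show that, for deterministic complex weights,
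$$
\mathbb E\Big\|\sum_{\mathcal I}c_{ij}(Z^0_{ij}-G^0_{ij})\Big\|\lesssim\sqrt n\,\max|c_{ij}|.\tag{B.3}
$$

Write the $k$th velocity as $v_k^s(t)-e^{-\beta_kt}v_k^s(0)$, with $v_k^s$ stationary. Accordingly, $a_iY=\xi_i+\rho_i$. Since $\operatorname{var}v_k^s(0)\lesssim\beta_k^{-2H_k}$,
$$
\sum_i\mathbb E|\rho_i|^2\lesssim\sum_k\beta_k^{2M-2-2H_k}\sum_ie^{-2\beta_kt_i}\lesssim1 .
$$
In the fractional Brownian case, $\rho_i=0$.

The covariance matrix of $(\xi_i)$ has bounded operator norm. Indeed, the variance of $\sum_ic_i\xi_{i,k}$ is $(2\pi)^{-1}\int|\sum_ic_i\hat a_i|^2s_{kk}$, where $s$ is taken with $P=I$, and this is $O(\sum c_i^2)$ for the following reasons.

- On $|\omega|\le1$, the function $\omega^{2M}s_{kk}$ is bounded, and Plancherel's theorem applies to $\sum_ic_iB_i$.
- On $|\omega|>1$, we have $s_{kk}\lesssim|\omega|^{-1-2\kappa}$. The integral of $|\sum_ic_i\hat a_i|^2$ over any unit interval is $O(\sum c_i^2)$, by the large sieve inequality for $\kappa$-separated times.

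The part of (B.3) that is quadratic in $\xi$ is thus a centered Gaussian quadratic form with variance $O(n\max|c_{ij}|^2)$. The Cauchy–Schwarz inequality bounds the terms involving $\rho$. This proves (B.3).

Since $s\succeq\kappa\operatorname{diag}(s_{kk})$, we have $cI\preceq G^0_{ii}\preceq CI$. Let $\hat S_0$ be the average of the $Z^0_{ii}$. By (B.3), the event $\mathcal E=\{cI/2\preceq\hat S_0\preceq2CI\}$ has probability $1-O(n^{-1/2})$.

The matrix $\tilde P=\hat S^{-1/2}P_\Delta$ satisfies $\tilde P^\top\tilde P=\hat S_0^{-1}$. Choose $L$ so that $\|\tilde P^{\pm1}\|\le L$ on $\mathcal E$. Let $\tilde\theta$ be the true parameter with $P$ replaced by $\tilde P$. On $\mathcal E$ it belongs to $\Theta_L$, and
$$
Z_{ij}-G_{ij}(\tilde\theta)=\tilde P(Z^0_{ij}-G^0_{ij})\tilde P^\top .
$$

On $\mathcal E$, Lemma B.1, the minimizing property of $\hat\theta$ and (B.2) give
$$
\begin{aligned}
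n\,d(\tilde\theta,\hat\theta)^2&\lesssim\sum_{\mathcal I}\|G_{ij}(\hat\theta)-G_{ij}(\tilde\theta)\|^2\\
&\le2\sum_{\mathcal I}\big\langle Z_{ij}-G_{ij}(\tilde\theta),\,G_{ij}(\hat\theta)-G_{ij}(\tilde\theta)\big\rangle\\
&\lesssim d(\tilde\theta,\hat\theta)\int w(\omega)\Big\|\sum_{\mathcal I}\hat a_i(\omega)\overline{\hat a_j(\omega)}\,(Z^0_{ij}-G^0_{ij})\Big\|\,d\omega .
\end{aligned}
$$
By (B.3), the last integral has expectation $O(\sqrt n)$. Hence
$$
\mathbb E\big[d(\tilde\theta,\hat\theta)\mathbf 1_{\mathcal E}\big]\lesssim n^{-1/2}.\tag{B.4}
$$

By (B.1), Theorem 2 and Jensen's inequality, the risk on $\mathcal E$ is at most a constant times
$$
\min\big(n^{-1/(2p)},\ n^{-1/2}\eta^{1-p}\big)=r_n(\eta).
$$
The complement of $\mathcal E$ contributes $O(n^{-1/2})$, which is $O(r_n(\eta))$. ∎

**Proof of the upper bounds in Proposition 4.** (a) If $R=I$, then $\mathbf H=\frac12F'(0)F(0)^{-1}$. Restrict the minimization to $R=I$ and apply (B.1), (B.4) and the Bauer–Fike theorem. This argument also works for $p=1$. If the axes are known, apply that case to each component.

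(b) Put $K=\Sigma^{-1/2}\mathbf H\Sigma^{1/2}-\bar HI$, where $\bar H$ is the mean of the $H_j$. On $\Theta_L$,
$$
\sum_j(H_j-\bar H)^2=\operatorname{tr}K^2\le\|\operatorname{sym}K\|^2\le\|K\|^2\lesssim(H_p-H_1)^2 .
$$
Moreover, $\operatorname{sym}K$ is the traceless part of $\frac12F(0)^{-1/2}F'(0)F(0)^{-1/2}$. By (B.1) and (B.4), uniformly over $\Theta$,
$$
C^{-1}(H_p-H_1)-O_P(n^{-1/2})\le\hat H_p-\hat H_1\le C(H_p-H_1)+O_P(n^{-1/2}).
$$
If $\sqrt n\zeta_n\to\infty$, the test that rejects when $\hat H_p-\hat H_1>\zeta_n/(2C)$ has vanishing errors. ∎

**Proof of the upper bound in Proposition 5.** By Theorem 2 and (B.4),
$$
\tilde P^{-1}\hat{\mathbf H}\tilde P=\operatorname{diag}(H_j)+O_P(n^{-1/2}).
$$
The first $k$ columns of $\tilde P^{-1}\hat P$ therefore span the graph of a $(p-k)\times k$ matrix of size $O_P(n^{-1/2})$. The estimated axes are $P_\Delta\tilde P^{-1}\hat P$. By (3), passing to the basis $P$ multiplies the entry linking $i\le k$ to $j>k$ by $\Delta^{H_j-H_i}\le\Delta^\delta$. Since $P$ is well conditioned, the bound follows. ∎

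## Appendix C. Proofs of the lower bounds

Time is again measured in units of $\Delta$. Let all damping parameters equal $b$. The data are then the integrals $\int g\,d(PW)$, where $g$ ranges over the $n$-dimensional space $\mathcal S$ spanned by the kernels in (1). In the fractional Brownian case, the kernels are $\mathbf 1_{[0,t_k]}$. Each $g\in\mathcal S$ vanishes outside $[0,n]$ and lies in $\operatorname{span}\{1,e^{bu}\}$ between consecutive times.

Fix $h\in(0,1)$ and put $\|g\|_h^2=(2\pi)^{-1}\int|\hat g|^2|\omega|^{1-2h}d\omega$.

**Lemma C.1.** *For every $\gamma<1$ and $g\in\mathcal S$,*
$$
\int_{|\omega|\ge1}|\omega|^\gamma|\hat g|^2\,d\omega\lesssim\|g\|_h^2 .
$$

**Proof.** We may assume that $\gamma>0$. Extend the partition to $\mathbb R$ by unit intervals. Let $J_k$ be the union of two adjacent cells, and let $T_k$ be the total variation of $g$ in its interior. Equivalence of norms modulo constants gives
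$$
T_k^2\lesssim\iint_{J_k\times J_k}|g(u)-g(v)|^2\,du\,dv .
$$
The constant is uniform in the gaps and in $b$, as one sees in the local basis $1,(e^{bu}-1)/b$. Hence, for $0<r\le\kappa$,
$$
\|g(\cdot+r)-g\|_{L^2}^2\lesssim r\sum_kT_k^2\lesssim r\int\min(1,\omega^2)|\hat g|^2 .
$$
Integrating against $r^{-1-\gamma}dr$ over $(0,\kappa)$ gives
$$
\int_{|\omega|\ge1}|\omega|^\gamma|\hat g|^2\lesssim\int\min(1,\omega^2)|\hat g|^2 .
$$
For a large constant $\Omega$, the contribution of $|\omega|>\Omega$ on the right is absorbed into the left. The remainder is $O(\|g\|_h^2)$. ∎

**Lemma C.2.** *Let $K_0,K_1$ be bounded matrices, diagonalizable over $\mathbb R$, with positive semidefinite symmetric parts. Put $F_i(x)=e^{xK_i}e^{xK_i^\top}$, and suppose that*
$$
\|F_0(x)-F_1(x)\|\lesssim\tau|x|^qe^{C|x|}\qquad(x\in\mathbb R).
$$
*For $\zeta$ below a small constant, the models with Hurst matrices $hI+\zeta K_i$, $\Sigma=I$ and common damping have Kullback–Leibler divergence $O(n\tau^2\zeta^{2q})$.*

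**Proof.** Take an orthonormal basis $(g_l)$ of $(\mathcal S,\|\cdot\|_h)$. In this basis, the covariance matrix $\Gamma_i$ of the data is the compression to $\mathcal S^p$ of multiplication by $\Phi_i(\omega)=F_i(-\zeta\log|\omega|)$.

We have $F_i'=2e^{xK_i}(\operatorname{sym}K_i)e^{xK_i^\top}\succeq0$. Thus $\Phi_i\succeq I$ on $|\omega|\le1$, and $\Phi_i\succeq c_\Omega I$ on $|\omega|\le\Omega$. By Lemma C.1, at least half of $\|g\|_h^2$ comes from $|\omega|\le\Omega$ when $\Omega$ is a large constant. Hence $\Gamma_i\succeq cI$.

The divergence is at most its symmetrized version,
$$
\tfrac12\operatorname{tr}\{(\Gamma_0-\Gamma_1)\Gamma_0^{-1}(\Gamma_0-\Gamma_1)\Gamma_1^{-1}\}\lesssim\|\Gamma_0-\Gamma_1\|^2\le\int\|\Phi_0-\Phi_1\|^2\Lambda\,d\omega .
$$
Here $\Lambda(\omega)=(2\pi)^{-1}|\omega|^{1-2h}\sum_l|\hat g_l(\omega)|^2$, and the last step is Bessel's inequality.

Put $a=\min(h,1-h)$. For small $\zeta$,
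$$
\|\Phi_0-\Phi_1\|^2\lesssim\tau^2\zeta^{2q}\max(|\omega|^a,|\omega|^{-a}).
$$
Lemma C.1 gives $\int_{|\omega|\ge1}|\omega|^a\Lambda\lesssim n$.

For the low frequencies, write $g=g\,\chi(\cdot/n)$, where $\chi$ is smooth, compactly supported and equal to one on $[0,1]$. The Cauchy–Schwarz inequality in the resulting convolution gives
$$
|\hat g(\omega)|^2\lesssim n(|\omega|+1/n)^{2h-1}\|g\|_h^2 .
$$
Taking the supremum over unit vectors, we get $\Lambda(\omega)\lesssim n\{|\omega|/(|\omega|+1/n)\}^{1-2h}$. Therefore $\int_{|\omega|\le1}|\omega|^{-a}\Lambda\lesssim n$. ∎

We use the standard two-point bounds (Tsybakov, 2009, Theorem 2.2). If the divergence is at most $1/2$, then under one of the two models any estimator errs by at least half the parameter distance with probability at least $1/4$. If the divergence is bounded, the sum of the two testing errors is bounded away from zero.

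**Proof of the lower bound in Theorem 3.** We construct two matrices in the tridiagonal form of Schwarz (1956).

Choose distinct $\lambda_j>0$ with sum one, and put
$$
C_0=\Big(\frac1{\lambda_j+\lambda_k}\Big)_{j,k},\qquad K_0=C_0^{-1/2}\operatorname{diag}(\lambda_j)\,C_0^{1/2}.
$$
The Cauchy matrix $C_0$ is positive definite, and $K_0+K_0^\top=C_0^{-1/2}\mathbf 1\mathbf 1^\top C_0^{-1/2}$. Thus $\operatorname{sym}K_0=uu^\top$ for a unit vector $u$, which is cyclic for $K_0$ by the Vandermonde determinant.

Apply Gram–Schmidt to $u,K_0u,\dots,K_0^{p-1}u$. In the resulting basis, $K_0$ is a Hessenberg matrix, and so
$$
K_0=e_1e_1^\top+A,
$$
where $A$ is skew and tridiagonal with positive subdiagonal $\alpha_1,\dots,\alpha_{p-1}$. Let $K_\tau$ be obtained by replacing $\alpha_{p-1}$ by $\alpha_{p-1}+\tau$ in the skew matrix $A$.

For $0\le\tau\le\tau_0$, the eigenvalues of $K_\tau$ remain real, with gaps at least some $g\in(0,1)$. Since
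$$
\operatorname{tr}K_0^2-\operatorname{tr}K_\tau^2\ge4\alpha_{p-1}\tau,
$$
the ordered spectra differ by at least $c\tau$.

The model with Hurst matrix $hI+\zeta K_0$ and $\Sigma=I$ has correlations
$$
R_{jk}=\frac{2\sqrt{\lambda_j\lambda_k}}{\lambda_j+\lambda_k}.
$$
Choose the ratios $\lambda_{j+1}/\lambda_j$ large, and then $\tau_0$ small. By continuity, the correlation matrices belonging to all the $K_\tau$ satisfy $R\succeq\kappa I$ and $|R_{jk}|\le r_0$ for $j\ne k$.

Put $u_\tau(x)=e^{xK_\tau}e_1$. By tridiagonality, $K_\tau^je_1$ does not depend on $\tau$ for $j\le p-2$. Hence $|u_\tau(x)-u_0(x)|\lesssim\tau|x|^{p-1}e^{C|x|}$. Since
$$
e^{xK_\tau}e^{xK_\tau^\top}=I+2\int_0^xu_\tau(y)u_\tau(y)^\top dy,
$$
Lemma C.2 applies with $q=p$.

Now take
$$
\zeta=g^{-1}\max(\eta,n^{-1/(2p)}),\qquad\tau=c_1n^{-1/2}\zeta^{-p}\le c_1 .
$$
For small $c_1$ and $\eta_0$ and large $n_0$, both models lie in $\Theta(\eta)$ and satisfy the restrictions in (b). Returning to the original time unit through (3) changes only the lengths of the axes and the common damping. The divergence is at most $1/2$, while the Hurst vectors differ by at least $c\tau\zeta\gtrsim r_n(\eta)$. This proves (b), and the main lower bound follows by taking $h=1/2$. ∎

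**Proof of the lower bound in Proposition 4(b).** Apply Lemma C.2 with $K_0=0$, $K_1=e_pe_p^\top$, $q=\tau=1$ and $\zeta=\zeta_n$. The divergence is $O(n\zeta_n^2)$. It is bounded along a subsequence unless $\sqrt n\zeta_n\to\infty$. ∎

**Proof of the lower bound in Proposition 5.** Take $R=I$ and common damping. Compare $P=I$ with $P=I+\epsilon\,e_{k+1}e_k^\top$. For small $\epsilon$, the projectors differ by at least $c\epsilon$.

After rescaling, the second model adds $\epsilon\Delta^{-\delta}Y_k$ to the independent component $Y_{k+1}$. Let $\Gamma_j$ be the covariance matrix of the sampled component $Y_j$. The divergence equals
$$
\tfrac12\epsilon^2\Delta^{-2\delta}\operatorname{tr}(\Gamma_{k+1}^{-1}\Gamma_k).
$$
On $|\omega|\le1$ we have $|\omega|^{1-2H_k}\le|\omega|^{1-2H_{k+1}}$. Together with Lemma C.1, this gives $\Gamma_k\preceq C\Gamma_{k+1}$. The divergence is therefore $O(n\epsilon^2\Delta^{-2\delta})$, and it is at most $1/2$ for $\epsilon=cn^{-1/2}\Delta^\delta$. ∎
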